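# Mixing Tabular Policy Gradient with Monte Carlo Tree Learning Can Gain or Lose a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient (PG) and Monte Carlo tree learning (MCTL) explore in different ways. PG-MCTL (Morimura et al., 2024) combines them by letting a coin of bias $\lambda$ decide which one acts at each step. We ask how much this can help or hurt, for tabular softmax policies, UCT selection with sample-average backups, and polynomially small learning rates. We construct two-action tasks of horizon $T$ and polynomial size on which PG alone and MCTL alone are nearly optimal after polynomially many episodes, while every mixture with $\lambda\in[\varepsilon,1-\varepsilon]$ needs a tower of exponentials of height $T-O(1)$. On a second family of tasks, the roles are reversed. More generally, fast and slow learning can be prescribed on any two disjoint closed sets of $\lambda\in[0,1-\varepsilon]$, with $\lambda=1$ behaving like $\lambda=0$. The height is optimal up to an additive constant: for $\lambda\le1-\varepsilon$, a cumulative learning rate of tower height $T+2$ suffices on every two-action task of polynomial size whose nonzero transition probabilities and action gaps are at least inverse polynomial. All bounds hold with high probability.

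## 1 Introduction

Policy gradient (PG) methods improve a policy by following sampled gradients of its expected return (Williams, 1992). They can remain on a plateau for a very long time, even when the policy class contains nearly optimal policies (Li et al., 2023).

Monte Carlo tree search instead explores by optimism. Its standard selection rule, UCT (Kocsis & Szepesvári, 2006), has hard instances of its own, on which the search time is a tower of exponentials in the depth (Coquelin & Munos, 2007; Orseau & Munos, 2024).

Morimura et al. (2024) proposed using the two together in history-based decision processes (HDPs). They introduced Monte Carlo tree learning (MCTL), which grows one tree from real episodes, and PG-MCTL, which follows the tree with probability $\lambda$ at each step and the PG policy otherwise. Their analysis is asymptotic. In their experiments, the mixture outperforms both components when it inherits their hyper-parameters, and they suggest that the tree may help PG leave plateaus.

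This raises two quantitative questions. How much faster than both components can the mixture be? And can it be guaranteed to be not much slower than they are?

We answer both for tabular policies with UCT selection and polynomially small learning rates. The mixture can take polynomial time where both components need a tower of exponentials. It can also need a tower where both components take polynomial time. Thus, no fixed number of exponentials bounds the learning time of the mixture in terms of the task size and the learning times of its components.

Both examples are cases of one construction, which prescribes fast and slow learning on any two disjoint closed sets of mixing probabilities in $[0,1-\varepsilon]$. This is our main result. We also show that, for this range of $\lambda$ and tasks with polynomially bounded parameters, the tower height cannot be increased by more than an additive constant.

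Section 2 specifies the algorithms, and Section 3 presents the construction and the results. Section 4 discusses earlier work, Section 5 gives two explicit examples, and Section 6 concludes. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem setting

An episode has steps $t=0,\dots,T$. At step $t$, the agent sees the history $h_t=[o_0,a_0,\dots,o_t]$ and chooses $a_t\in\{0,1\}$. The reward and the distribution of the next observation depend on $(h_t,a_t)$. Rewards are nonnegative and sum to at most $1$. We write $g_t$ for the return from step $t$, $\Upsilon(\pi)$ for the expected return of a policy, and $\Upsilon^*$ for its maximum.

An episode may end early by reaching an absorbing observation, after which all rewards are zero. A *node* is a reachable history that does not contain this observation. An *edge* is a pair $(h,a)$ of a node and an action. The size of a task is its number of nodes.

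### 2.2 Monte Carlo tree learning

MCTL expands its tree gradually. A visit to $h_t$, together with the edge taken there, is *recorded* if $t=0$ or if the edge $(h_{t-1},a_{t-1})$ was recorded in an earlier episode. By induction on depth, at most the first $T$ visits to any node are unrecorded.

Let $m(h,a)$ be one plus the number of recorded passes through an edge. Let $q(h,a)$ be their average return, initially $0$. The tree policy $\pi^\omega$ maximizes the score

$$
q(h,a)+C\sqrt{\frac{\log(m(h,0)+m(h,1))}{m(h,a)}}, \tag{1}
$$

breaking ties with a fair coin. We call the second term the *bonus*.

### 2.3 Policy gradient guided by MCTL

The PG policy is the tabular softmax $\pi^\theta(a|h)\propto e^{\theta(h,a)}$, initialized at $\theta_1=0$. Episode $n$ follows

$$
\pi_n(a|h)=(1-\lambda)\pi^{\theta_n}(a|h)+\lambda\pi^{\omega_n}(a|h). \tag{2}
$$

After the episode, the tree is updated as above, and

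$$
\theta_{n+1}=\theta_n+\alpha_n\sum_{t=0}^T\nabla_\theta\log\pi_n(a_t|h_t)\,(g_t-b_n(h_t)). \tag{3}
$$

The baseline $b_n(h)\in[0,1]$ may be any function of earlier episodes. Eq. (3) is the importance-weighted update of Morimura et al., without their optional floor on the weights. The case $\lambda=0$ is REINFORCE, and $\lambda=1$ is MCTL. Their smoothed tree policy is considered in Section 3.4.

## 3 Separations between PG-MCTL and its components

### 3.1 General approach

Consider a corridor of $j$ decisions that pays $1$ only if all of them are correct. Place many copies of it behind a chance transition, so that each copy must be learned separately.

A standalone learner can decide whether to enter this region before it learns the individual copies. It therefore bases that decision on the value under random play, $2^{-j}$. This applies to both PG and MCTL.

In the mixture, the PG policy moves slowly and keeps sending episodes into the region. Meanwhile, the tree learns every copy. When the PG policy begins to move, the value it sees is

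$$
s^j,\qquad s=\frac{1+\lambda}{2}.
$$

Combining corridors of different lengths gives polynomials in $s$. We use these polynomials as the exit values of a chain. Depending on $\lambda$, the exits improve along the chain and lead the agent to the goal, or they worsen and delay it by one exponential per level.

### 3.2 Construction

Fix $\varepsilon\in(0,1/2)$ and disjoint closed sets $\Lambda_+,\Lambda_-\subset[0,1-\varepsilon]$. Choose a polynomial $f(s)=\sum_{j\ge1}f_js^j$ such that

$$
f\big(\tfrac{1+\lambda}2\big)\ge1\quad(\lambda\in\Lambda_+),\qquad
f\big(\tfrac{1+\lambda}2\big)\le-1\quad(\lambda\in\Lambda_-\cup\{1\}). \tag{4}
$$

It exists by the Weierstrass theorem on $[1/2,1]$: approximate a continuous separating function divided by $s$, and multiply the result by $s$.

Let $\hat f(s)=\sum_j|f_j|s^j$ and $\kappa=\varepsilon/(4\hat f(1))$. Fix an integer $K\ge\deg f$ with $(1-\varepsilon/2)^K\le\kappa/2$. None of these depends on $T$. Put

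$$
D=T+1-K,\qquad \delta=\frac{\kappa}{2D},\qquad W=T^{\lceil128/\varepsilon^2\rceil+5},
$$

and define

$$
v_i=\kappa\Big(2\hat f+\frac iDf\Big)\quad(1\le i\le D),\qquad
v_{D+1}=2\kappa(\hat f+f)+\kappa's^K,
$$

where $\kappa'\in[0,1]$ is chosen so that $v_{D+1}(1)=1$. Each $v_i(s)=\sum_jv_{ij}s^j$ has nonnegative coefficients, and the nonzero ones are bounded below independently of $T$. Also, $v_i(1)\le\varepsilon$ for $i\le D$. For $D\ge2$, Eq. (4) gives

$$
\begin{aligned}
v_{i+1}(s)&\ge v_i(s)+2\delta &&(\lambda\in\Lambda_+,\ i\le D),\\
v_{i+1}(s)&\le v_i(s)-2\delta &&(\lambda\in\Lambda_-,\ i\le D),\\
v_{i+1}(1)&\le v_i(1)-2\delta &&(i<D).
\end{aligned} \tag{5}
$$

The task consists of a chain of nodes $x_1,\dots,x_D$ and $D+1$ *rooms*.

- Episodes start at $x_1$. At $x_i$, the edge $y_i=(x_i,0)$ enters room $i$, and the edge $y_i'=(x_i,1)$ leads to $x_{i+1}$. The last edge $y_D'$, also denoted by $y_{D+1}$, enters room $D+1$.
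- Room $i$ contains $W$ corridors of each length $j$ with $v_{ij}>0$. On entry, each of them is selected with probability $v_{ij}/W$, and its identity is observed. With the remaining probability, the episode ends.
- In a corridor, action $1$ advances and action $0$ ends the episode. Completing the corridor pays $1$ and ends the episode. All other rewards are zero.

The task has $O(TW)$ nodes. Always choosing action $1$ earns $\Upsilon^*=1$.

### 3.3 Learning-time analysis

Below, $c$ is a sufficiently large integer that does not depend on $T$.

**Assumption 1.** The exploration constant satisfies $\varepsilon\le C\le T$. The learning rates are deterministic, positive, and non-increasing, with $\alpha_1\le T^{-c}$ and $\sum_n\alpha_n=\infty$.

Define

$$
\tau_n=\sum_{k<n}\alpha_k,\qquad \bar\Upsilon_n=\frac1{\tau_n}\sum_{k<n}\alpha_k\Upsilon(\pi_k).
$$

For $\lambda=1$, the learning rates play no role, and we use $\alpha_k=1$ in these two definitions. Let $\mathrm{tow}_0(T)=T$ and $\mathrm{tow}_{j+1}(T)=\exp(\mathrm{tow}_j(T))$. We call a run

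- *fast* if $\bar\Upsilon_n\ge1-\varepsilon$ whenever $T^c\le\tau_n\le e^T$;
- *slow* if $\Upsilon(\pi_n)\le\varepsilon$ whenever $\tau_n\le\mathrm{tow}_{T-c}(T)$.

Since $\tau_n\le n$, a slow run lasts a tower of episodes under every admissible schedule. A fast run takes $T^{2c}$ episodes when $\alpha_n\equiv T^{-c}$. Schedules proportional to $1/(1+n\log n)$, as suggested by Morimura et al., are also admissible, although they need doubly exponentially many episodes to reach $\tau_n=T^c$.

The next three propositions concern the task of Section 3.2, under Assumption 1 and for sufficiently large $T$. For each fixed choice of hyper-parameters, they hold with probability at least $1-1/T$.

**Proposition 1.** *If $\lambda\in\Lambda_+$, the run is fast.*

**Proposition 2.** *If $\lambda\in\Lambda_-$, the run is slow.*

The values $v_i(s)$ are temporary, since PG eventually learns the corridors. Proposition 2 also uses the last line of Eq. (5). By the time the rooms beyond $x_i$ start to improve, room $i$ has been learned, and its optimal value exceeds that of every later exit.

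**Proposition 3.** *Let $\lambda=1$. The run is fast if $0\in\Lambda_+$, and slow if $0\in\Lambda_-$.*

Together, the propositions give the main result.

**Theorem 1.** *Let $\varepsilon\in(0,1/2)$, and let $\Lambda_+,\Lambda_-\subset[0,1-\varepsilon]$ be disjoint closed sets. There is an integer $c$ such that, for all sufficiently large $T$, some two-action HDP of horizon $T$, with at most $T^c$ nodes and $\Upsilon^*=1$, has the following property. For each choice of hyper-parameters satisfying Assumption 1, with probability at least $1-1/T$, the algorithm of Eqs. (1)–(3) is fast if $\lambda\in\Lambda_+$ and slow if $\lambda\in\Lambda_-$. If $0$ belongs to one of these sets, the same conclusion holds for $\lambda=1$ as for $\lambda=0$.*

The task does not depend on the particular admissible $C$, learning rates, or baseline. Our second theorem limits how much larger such separations can be. Let $Q^*$ denote the optimal action value.

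**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$ and $\zeta\ge1$. There is an integer $c$ such that the following holds for all sufficiently large $T$. Consider a two-action HDP of horizon $T$ with at most $T^\zeta$ nodes. Suppose that its nonzero initial and transition probabilities and its nonzero gaps $|Q^*(h,1)-Q^*(h,0)|$ are at least $T^{-\zeta}$. Under Assumption 1, for each $\lambda\le1-\varepsilon$, the algorithm of Eqs. (1)–(3) satisfies, with probability at least $1-1/T$,*

$$
\bar\Upsilon_n\ge\Upsilon^*-\varepsilon\qquad\text{whenever }\tau_n\ge\mathrm{tow}_{T+2}(T).
$$

The tasks of Theorem 1 satisfy these hypotheses for a suitable $\zeta$. On that class, the worst-case tower height of PG-MCTL is therefore $T\pm O(1)$ for every $\lambda\in[\varepsilon,1-\varepsilon]$. It stays the same if we consider only tasks that both components solve in polynomial time.

### 3.4 The smoothed implementation

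For their convergence analysis, Morimura et al. replace the maximum in Eq. (1) by a softmax with inverse temperature $\beta$. They also cap the tree's step size in episode $n$ at $M/n$. Our bounds extend to this version over a limited range.

**Proposition 4.** *Propositions 1 and 2 hold for the smoothed implementation when their conclusions are restricted to episodes $n\le\min\{M,e^{\beta/T^2}\}$.*

For example, $\beta=T^3$ and $M=e^T$ still give an exponential slowdown. We claim no tower bound for fixed $\beta$ and $M$.

## 4 Related work

The closest lower bound is the chain of Coquelin & Munos (2007), whose exit rewards decrease with depth. Orseau & Munos (2024) corrected its analysis for rewards in $[0,1]$ and obtained a tower of height $D-O(\log D)$ for UCT on a chain of length $D$. The chain and the recursion that loses one exponential per level come from these papers. Our exits have values that depend on the learner, which allows the same task to be easy for UCT and hard for an algorithm containing it.

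For softmax PG with exact gradients, Li et al. (2023) proved a lower bound that is doubly exponential in the effective horizon. In bandits, Walton (2020) derived logarithmic regret for the gradient flow, and Mei et al. (2023) analyzed stochastic updates with small constant learning rates. Our single-node estimates are in the same spirit, and our tree estimates use the counting argument of Auer et al. (2002). Here, the returns change during learning, and each component affects the other's samples.

Several methods combine complete learners. Agarwal et al. (2017) design a master algorithm that competes with a collection of bandit algorithms. Laroche & Féraud (2018) select one RL algorithm per episode while sharing trajectories. Koren et al. (2025) show that lookahead reduces the set of undesirable stationary points of PG. These results concern different combinations from Eq. (2).

The possibility that random switching reverses the behavior of two processes is known as Parrondo's paradox (Harmer & Abbott, 1999). Theorem 1 gives such an effect for learning time. We know of no earlier separation of tower size, in either direction, between a mixture of RL algorithms and both of its components.

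## 5 Examples

Take $\varepsilon=0.1$, so that $\lambda\in[0.1,0.9]$ corresponds to $s\in[0.55,0.95]$. This range includes $\lambda=0.2$, the value used in the experiments of Morimura et al.

### 5.1 A task on which mixing hurts

Let $f(s)=s(42-80s)$. Then $f(1/2)=1$, and $f\le-1$ on $[0.55,1]$. Thus, Eq. (4) holds with $\Lambda_+=\{0\}$ and $\Lambda_-=[0.1,0.9]$.

### 5.2 A task on which mixing helps

Let $f(s)=200s(s-0.525)(0.975-s)$. Then $f\ge1$ on $[0.55,0.95]$, while $f(1/2)$ and $f(1)$ are below $-1$. Thus, Eq. (4) holds with the two sets exchanged.

With $C=1$ and $\alpha_n\equiv T^{-c}$, Theorem 1 gives the following numbers of episodes as $T\to\infty$.

| Task | REINFORCE | PG-MCTL, $0.1\le\lambda\le0.9$ | MCTL |
|---|---|---|---|
| Section 5.1 | polynomial | at least $\mathrm{tow}_{T-c}(T)$ | polynomial |
| Section 5.2 | at least $\mathrm{tow}_{T-c}(T)$ | polynomial | at least $\mathrm{tow}_{T-c}(T)$ |

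## 6 Conclusion

For tabular policies with UCT selection and small learning rates, mixing PG and MCTL at each step can remove or create a delay of essentially the largest possible tower height. The first effect proves that the combination can offer far more than either component. The second shows that the success of both components does not yield a useful worst-case guarantee for it.

The polynomial exponents in our construction are large, so the results do not predict behavior at practical horizons. Large learning rates, shared parameters, and learned mixing probabilities are not covered here. It would be interesting to know whether a learned mixing probability can keep the gain while excluding the loss.

## A Proofs

### A.1 Preliminaries

Throughout, $T$ is sufficiently large, $S$ is the number of nodes, $\nu=1-\lambda$, and $\ell(t)=\log(e+t)$. The accuracy parameter is $\eta=T^{-2}$, except in Appendix A.5, where it is $T^{-\zeta-2}$.

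A *polynomial* means a bound $T^{O(1)}$ that is uniform over nodes and admissible hyper-parameters, with an exponent independent of $c$. Only boundedly many such bounds occur, and $c$ is chosen after all of them.

For a node or edge $x$, let $d_k(x)$ be the probability that episode $k$ passes through $x$, given earlier episodes. Let $N_n(x)$ be the number of passes before episode $n$, and put

$$
\bar N_n(x)=\sum_{k<n}d_k(x),\qquad \tau_n(x)=\sum_{k<n}\alpha_kd_k(x).
$$

For an edge, let $Q_k(x)$ be its action value under $\pi_k$, and put

$$
\bar Q_n(x)=\frac1{\bar N_n(x)}\sum_{k<n}d_k(x)Q_k(x).
$$

The probability that the tree acts at $h$ and chooses $a$ is $w_k(h,a)=\lambda d_k(h)\pi^{\omega_k}(a|h)$. When the node $h$ is understood, we write

$$
p_k=\pi^{\theta_k}(1|h),\quad z_k=\log\frac{p_k}{1-p_k},\quad
\iota_k=\nu\alpha_kd_k(h)p_k(1-p_k),\quad I_n=\sum_{k<n}\iota_k.
$$

For both actions, $\iota_k\le\alpha_kd_k(h,a)$, and hence $I_n\le\tau_n(h,a)$.

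**Lemma 1.** *Let $L=2T/\eta^2$. With probability at least $1-10Se^{-T}$, the following hold for all $n$, all nodes $h$, and all edges $x$:*

$$
\Big|z_n-2\sum_{k<n}\big(Q_k(h,1)-Q_k(h,0)\big)\iota_k\Big|\le\eta(I_n+1), \tag{6}
$$

$$
|N_n(x)-\bar N_n(x)|\le\eta\bar N_n(x)+T/\eta, \tag{7}
$$

$$
|q_n(x)-\bar Q_n(x)|\le5\eta\quad\text{and}\quad m_n(x)\ge\bar N_n(x)/2\qquad\text{if }\bar N_n(x)\ge L. \tag{8}
$$

**Proof.** Let $Y_k$ be martingale differences with $|\vartheta Y_k|\le1$, where $\vartheta>0$, and let $\mathbb E_k$ denote expectation given earlier episodes. Since $e^t\le1+t+t^2$ on $[-1,1]$, the processes $\exp(\pm\vartheta\sum Y_k-\vartheta^2\sum\mathbb E_kY_k^2)$ are supermartingales. By the maximal inequality, with probability at least $1-2e^{-T}$,

$$
\Big|\sum_{k<n}Y_k\Big|\le\vartheta\sum_{k<n}\mathbb E_kY_k^2+T/\vartheta\qquad\text{for all }n.
$$

If episode $k$ takes $a$ at $h$ and obtains return $g$, the increment of $z_k$ is

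$$
2\alpha_k\nu p_k(1-p_k)\frac{(2a-1)(g-b_k(h))}{\pi_k(a|h)}.
$$

The increment is zero if $h$ is not visited. Its conditional mean is $2(Q_k(h,1)-Q_k(h,0))\iota_k$. Since $\pi_k\ge\nu\pi^{\theta_k}$, its absolute value is at most $2\alpha_k$, and its conditional second moment is at most $4\alpha_k\iota_k$. Taking $\vartheta=T/\eta$ proves Eq. (6), provided $\alpha_1\le\eta^2/(4T)$.

Next, take $\vartheta=\eta$ for the centered indicator of passing through $x$. This proves Eq. (7). The same argument gives the same error bound for the total return of these passes, whose compensator is $\bar N_n\bar Q_n$.

Removing unrecorded passes changes either total by at most $T$. When $\bar N_n\ge L$, the recorded count and the recorded total return are therefore within $2\eta\bar N_n$ of $\bar N_n$ and $\bar N_n\bar Q_n$, respectively. This gives Eq. (8). We have used five martingales per node. ∎

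For the rest of this subsection, assume $\lambda\le1-\varepsilon$ and work on the event of Lemma 1. The arguments are deterministic and symmetric in the two actions.

A nonnegative sequence $(\phi_k)$ is *$B$-sparse at $x$* if

$$
\sum_{k<n}\phi_k\le B\,\ell(\bar N_n(x))\qquad\text{for all }n.
$$

It is *sparse* if this holds for a polynomial $B$. Sparsity at $x$ implies sparsity at every ancestor of $x$, and it is preserved by adding polynomially many sequences.

**Lemma 2.**

*(a) At every node, $I_n\ge\frac13\log(1+\nu\tau_n(h)/4)$.*

*(b) If $(\phi_k)$ is sparse at $x$, then $\sum_{k<n}\alpha_k\phi_k\le\eta^2\ell(\tau_n(x))$.*

*(c) Suppose that $Q_k(x)\ge v-\xi_k$ for all $k\ge n_0$, where $v\le1$ and $(d_k(x)\xi_k)$ is sparse at the edge $x$. Then $\bar Q_n(x)\ge v-2\eta$ whenever $\bar N_n(x)$ exceeds a suitable polynomial and $\tau_{n_0}(x)\le\eta\tau_n(x)$.*

**Proof.** (a) Eq. (6) gives $|z_k|\le3I_k+1$, so $p_k(1-p_k)\ge e^{-3I_k}/(4e)$. Hence,

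$$
e^{3I_{k+1}}-e^{3I_k}\ge3\iota_ke^{3I_k}\ge\nu\alpha_kd_k(h)/4.
$$

Summing proves (a).

(b) For $u\ge e$, concavity gives $\ell(t)\le\log u+t/u$. Thus, every partial sum of $\phi_k-Bd_k(x)/u$ is at most $B\log u$. Summation by parts with non-increasing weights gives

$$
\sum_{k<n}\alpha_k\phi_k\le B\tau_n(x)/u+\alpha_1B\log u.
$$

For $u=(e+\tau_n(x))/\alpha_1$, the right side is at most $3B\sqrt{\alpha_1}\,\ell(\tau_n(x))$. Choose $c$ so that $3B\sqrt{\alpha_1}\le\eta^2$.

(c) The ratio $\tau_n(x)/\bar N_n(x)$ is a running weighted average of the learning rates, so it is non-increasing. Hence, $\bar N_{n_0}(x)\le\eta\bar N_n(x)$, and

$$
\bar Q_n(x)\ge v-\eta-B\ell(\bar N_n(x))/\bar N_n(x).
$$

The last term is at most $\eta$ beyond a polynomial threshold. ∎

**Lemma 3.** *Let $\sigma\in[2\eta,1]$. Suppose that $Q_k(h,1)-Q_k(h,0)\ge\sigma-\xi_k$ for $n_0\le k<n_1$, where $(d_k(h,1)\xi_k)$ is sparse at $h$. Then*

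$$
z_n\ge\sigma I_n-4I_{n_0}-2\eta\qquad(n_0\le n\le n_1).
$$

**Proof.** Parts (b) and (a) of Lemma 2 give

$$
2\sum_{k<n}\xi_k\iota_k\le2\eta^2\ell(\tau_n(h))
\le2\eta^2\big(\log(4/\varepsilon)+3I_n\big)\le\eta(I_n+1).
$$

Eq. (6) now yields $z_n\ge-2I_{n_0}+2\sigma(I_n-I_{n_0})-2\eta(I_n+1)$, which implies the claim. ∎

**Lemma 4.** *Call episode $k$ informed at $h$ if $\bar N_k(h,1)\ge L$ and $\bar Q_k(h,1)\ge\bar Q_k(h,0)+12\eta$. The sequence $w_k(h,0)\mathbf 1\{k\text{ is informed}\}$ is $B_0$-sparse at $h$, where $B_0=L+4T^2/\eta^2+2$.*

**Proof.** Fix $n$. Consider an informed episode $k<n$ with

$$
\bar N_k(h,0)>(B_0-2)\,\ell(\bar N_n(h)). \tag{9}
$$

By Eq. (7), $\log(m_k(h,0)+m_k(h,1))\le2\ell(\bar N_n(h))$. By Eq. (8), the bonus of action $0$ is then at most $\eta$, and $q_k(h,1)\ge q_k(h,0)+2\eta$. Its score is thus at least $\eta$ below that of action $1$, so $w_k(h,0)=0$.

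Since $w_k(h,0)\le d_k(h,0)$, the episodes that violate Eq. (9) contribute at most $(B_0-2)\ell(\bar N_n(h))+1$. ∎

**Lemma 5.** *Let $\sigma\in[2\eta,1]$ and $n_1\le\infty$. Suppose that the following hold for $k<n_1$:*

*(i) $Q_k(h,1)-Q_k(h,0)\ge\sigma-\xi_k$, where $(d_k(h,1)\xi_k)$ is sparse at $h$.*

*(ii) Episode $k$ is informed whenever $\bar N_k(h,1)\ge B$, for some polynomial $B$.*

*Then $w_k(h,0)\mathbf 1\{k<n_1\}$ is sparse at $h$. Moreover, for $n\le n_1$,*

$$
p_n\ge\tfrac12-\eta,\qquad \tau_n(h,0)\le\frac7\sigma\,\ell(\tau_n(h)).
$$

**Proof.** Lemma 3 gives $z_n\ge\sigma I_n-2\eta$, so $p_n\ge1/2-\eta\ge1/3$. Thus, $d_k(h,1)\ge\nu d_k(h)/3$. The episodes with $\bar N_k(h,1)<B$ therefore contribute at most $3(B+1)/\nu$ to $\sum_kw_k(h,0)$. Lemma 4 handles the others and proves sparsity.

Next, $\iota_k\le\alpha_kd_k(h)e^{-z_k}\le2\alpha_kd_k(h)e^{-\sigma I_k}$. Consequently,

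$$
e^{\sigma I_{k+1}}-e^{\sigma I_k}\le2\sigma\iota_ke^{\sigma I_k}\le4\alpha_kd_k(h),
$$

and $I_n\le\sigma^{-1}\log(1+4\tau_n(h))\le2\ell(\tau_n(h))/\sigma$. Finally, sum the inequality $\alpha_kd_k(h,0)\le3\iota_k+\alpha_kw_k(h,0)$ and apply Lemma 2(b). ∎

### A.2 Propositions 1 and 2

We work on the event of Lemma 1, with $\lambda\le1-\varepsilon$ and $s=(1+\lambda)/2$. Put $R=T^{128/\varepsilon^2+1}$, so that $7/\delta\le R$ and $\eta W\ge T^2R$. Note also that $K\eta=o(\delta)$.

**Lemma 6.** *There are a polynomial $P$ and errors $\xi_{i,k}\ge0$, with $(d_k(y_i)\xi_{i,k})$ sparse at $y_i$, such that*

$$
v_i(s)-K\eta-\xi_{i,k}\le Q_k(y_i)\le v_i(1)\qquad\text{for all }k, \tag{10}
$$

$$
Q_k(y_i)\le v_i(s)+K\eta\qquad\text{if }\tau_k(y_i)\le\eta W, \tag{11}
$$

$$
Q_k(y_i)\ge v_i(1)-K\eta-\xi_{i,k}\qquad\text{if }\tau_k(y_i)\ge P. \tag{12}
$$

*Every corridor node also satisfies $\tau_n(h,0)\le R\,\ell(\tau_n)$.*

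**Proof.** Let $\gamma=(\varepsilon/3)^K$. At a corridor node, $Q_k(h,0)=0$. If all later nodes of that corridor have $p_k\ge1/3$ for all $k$, then $Q_k(h,1)\ge\gamma$. By backward induction, Lemma 5 applies at every corridor node with $\sigma=\gamma$, $\xi_k=0$, $B=L$, and $n_1=\infty$. This proves the last assertion and gives $p_k\ge1/2-\eta$.

Define $\xi_{i,k}$ by

$$
d_k(y_i)\xi_{i,k}=\sum_{h\text{ in room }i}w_k(h,0).
$$

This sequence is sparse at $y_i$. Let $U_{i,k}$ be the value that the room would have if the tree always advanced. A corridor of length $j$ contributes $(v_{ij}/W)\prod_h(\lambda+\nu p_k(h))$ to this value. Coupling the two policies until the tree first chooses action $0$ gives

$$
U_{i,k}-\xi_{i,k}\le Q_k(y_i)\le U_{i,k}.
$$

Each factor of the product lies in $[s-\eta,1]$, which proves Eq. (10).

If $\tau_k(y_i)\le\eta W$, every node in the room has $\tau_k(h)\le\eta$. Eq. (6) gives $z_k\le3I_k+\eta\le2\eta$. Each factor is then at most $s+\eta$, which proves Eq. (11).

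Finally, $\tau_k(h)\ge\gamma v_{ij}\tau_k(y_i)/W$. Lemmas 2(a) and 3 give

$$
1-p_k\le e^{-z_k}\le2\big(1+\nu\tau_k(h)/4\big)^{-\gamma/3}.
$$

Since $\gamma$ is a constant, this is at most $\eta$ once $\tau_k(y_i)$ exceeds a polynomial. This proves Eq. (12). ∎

We will use the fact that $Q_k(y_i')$ is the average of $Q_k(y_j)$ over $j>i$, with weights $d_k(y_j)/d_k(y_i')$. Bounds on the rooms therefore apply regardless of how later chain nodes behave.

**Proof of Proposition 1.** Let $n_1$ be the first $n$ for which $\tau_n(y_i)>\eta W$ for some $i\le D$. For $k<n_1$, Eqs. (5), (10), and (11) give

$$
Q_k(y_i)\le v_i(s)+K\eta,\qquad
Q_k(y_i')\ge v_i(s)+2\delta-K\eta-\xi_k,
$$

where $d_k(y_i')\xi_k=\sum_{j>i}d_k(y_j)\xi_{j,k}$ is sparse at $y_i'$. The second inequality holds for all $k$.

Thus, condition (i) of Lemma 5 holds at $x_i$ with $\sigma=\delta$. Condition (ii) follows from Lemma 2(c) with $n_0=1$. We obtain

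$$
\tau_n(y_i)\le R\,\ell(\tau_n)\qquad(i\le D,\ n\le n_1).
$$

If $\tau_n\le e^T$, the right side is below $\eta W$. Hence, every such $n$ is smaller than $n_1$.

An episode earns $1$ unless it takes action $0$ at some node. The last display and Lemma 6 therefore give

$$
\sum_{k<n}\alpha_k(1-\Upsilon(\pi_k))\le\sum_h\tau_n(h,0)\le SR(T+1)\qquad\text{if }\tau_n\le e^T.
$$

This is at most $\varepsilon T^c$ for sufficiently large $c$. ∎

**Proof of Proposition 2.** Let $n_1$ be the first $n$ with $\tau_n(y_{D+1})>\eta W$. For $k<n_1$, Eqs. (5) and (11) imply $Q_k(y_{D+1})\le v_D(1)-2\delta+K\eta$. Together with Eqs. (5) and (10), this gives

$$
Q_k(y_i')\le v_i(1)-2\delta+K\eta\qquad(i\le D,\ k<n_1). \tag{13}
$$

In particular, $\Upsilon(\pi_k)\le v_1(1)\le\varepsilon$ for $k<n_1$. It remains to bound $\tau_{n_1}$ when $n_1$ is finite.

Fix $i\le D$, and let $n_2\le n_1$ be the first $n$ with $\tau_n(y_i')>\eta W$. We verify the conditions of Lemma 5 at $x_i$, with the actions exchanged and $\sigma=\delta$.

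For $k<n_2$, Eq. (11) applies to every later room. Hence,

$$
Q_k(y_i')\le v_i(s)-2\delta+K\eta,\qquad
Q_k(y_i)\ge v_i(s)-K\eta-\xi_{i,k}.
$$

These bounds and Lemma 2(c) give both conditions before $n_2$. Lemma 5 then yields $\eta W<R\,\ell(\tau_{n_2}(x_i))$, so

$$
\tau_{n_2}(y_i)\ge e^T-e-\eta W-1.
$$

This exceeds every polynomial in use, as does $\bar N_{n_2}(y_i)\ge\tau_{n_2}(y_i)$.

For $n_2\le k<n_1$, condition (i) now follows from Eqs. (12) and (13). To check (ii), let $n_0$ be the first $n$ with $\tau_n(y_i)\ge P$. Then $\tau_{n_0}(y_i)\le P+1\le\eta\tau_k(y_i)$. Lemma 2(c) and Eq. (13) give

$$
\bar Q_k(y_i)\ge v_i(1)-(K+2)\eta\ge\bar Q_k(y_i')+12\eta.
$$

Thus, Lemma 5 applies up to $n_1$.

Put $t_i=\tau_{n_1}(x_i)$ for $i\le D$ and $t_{D+1}=\tau_{n_1}(y_{D+1})$. We have proved

$$
t_{i+1}\le R\,\ell(t_i)\quad(i\le D),\qquad t_{D+1}\ge2RT. \tag{14}
$$

Let $u_i=t_i/(2R)$. Starting from $u_{D+1}\ge T$, backward induction gives

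$$
u_i\ge\frac{e^{2u_{i+1}}-e}{2R}\ge e^{u_{i+1}}.
$$

Therefore, $\tau_{n_1}=t_1\ge\mathrm{tow}_D(T)>\mathrm{tow}_{T-c}(T)$ for $c\ge K$. ∎

### A.3 Proposition 3

Let $\lambda=1$. There is now no exploration from PG, so a temporary drop in the value of a room could cause the tree to abandon it. The next lemma excludes such a drop. Let $G_i(r)$ be the total reward of the first $r$ entries into room $i$.

**Lemma 7.** *There are polynomials $B$ and $P\ge\eta W$ such that, with probability at least $1-T^{-2}$, the following hold for all rooms:*

*(a) $G_i(r)\ge(v_i(1/2)-3\eta)r$ for $r\ge\eta W$.*

*(b) Every corridor node satisfies $N_n(h,0)\le B\,\ell(N_n(h))$ for all $n$.*

*(c) $G_i(r)\ge(v_i(1)-3\eta)r$ for $r\ge P$.*

**Proof.** Give each room an independent sequence of corridor draws, used in order of entry. Give each corridor node an independent sequence of fair coins, whose $r$th coin breaks a tie at its $r$th visit.

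At a corridor node, $q(h,0)=0\le q(h,1)$. The tree therefore advances when $m(h,1)<m(h,0)$. It also advances when the counts are equal and its coin is $1$. By induction, at least $r$ of its first $2r$ recorded visits advance. At least $r+1$ of its first $2r+1$ recorded visits advance if the last coin is $1$.

(a) Discard the corridors drawn in the first $T+1$ entries into the room. The edge $y_i$ has been recorded by then. In any remaining corridor, let $\chi_{t,r}$ be the coins at its $t$th node. The number $u_t$ of initial unrecorded visits to that node satisfies

$$
u_1=0,\qquad u_{t+1}=1+\sum_{r\le u_t}\chi_{t,r}.
$$

Thus, $u_t\le t-1$, and $u_t$ depends only on coins at earlier nodes. The number of advances in the first $r$ visits to the $t$th node is at least

$$
Z_t(r)=\sum_{r'\le\min(r,u_t)}\chi_{t,r'}+\Big\lfloor\frac{(r-u_t)_+}2\Big\rfloor
+\chi_{t,r}\mathbf 1\{r-u_t\text{ is positive and odd}\}.
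$$

Given the coins at earlier nodes, $Z_t(r)$ has mean $r/2$. Also, $|Z_t(r)-r/2|\le K/2$.

The actual number of advances is nondecreasing in the number of visits. Hence, $r$ entries into a corridor of length $j$ earn at least $Y(r)=Z_j(\cdots Z_1(r)\cdots)$. This variable has mean $2^{-j}r$ and is within $K$ of its mean.

Now consider $r\ge\eta W$ entries into the room, and condition on the corridor draws. The variables $Y$ of different corridors are independent, and at most $r$ corridors are used. Let $X$ be the sum of $2^{-j}$ over the draws of corridors that were not discarded, where $j$ is the length drawn. By Hoeffding's inequality, the sum of the variables $Y$ is at least $X-\eta r$, except with probability $e^{-\eta^2r/(2K^2)}$.

The discarded corridors have total probability at most $(T+1)/W$. Given the first $T+1$ draws, $X$ is therefore a sum of independent variables in $[0,1]$, with mean at least $(v_i(1/2)-\eta)r$. It is at least $(v_i(1/2)-2\eta)r$, except with probability $e^{-2\eta^2r}$. This proves (a).

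(b) Every corridor node, including those discarded above, advances in at least $(r-T-1)/2$ of its first $r$ visits. After $r$ advances at $h$, at least $2^{-K}r-2T-1$ of them have therefore been both rewarded and recorded. Thus, $q(h,1)\ge2^{-K-1}$ once $r\ge r_0=2^{K+1}(2T+1)$. Action $0$ can be selected only if

$$
m(h,0)\le\max\{r_0+1,\ 4^{K+1}C^2\ell(N_n(h))\}.
$$

Adding at most $T$ unrecorded visits proves (b).

(c) Except with probability $e^{-2\eta^2r}$, at least $(v_i(1)-\eta)r$ of the first $r$ entries lead to a corridor. By (b), at most $SB\ell(r)$ of these fail. This proves (c) for a suitable polynomial $P$.

Summed over all rooms and all $r\ge\eta W$, the exceptional probabilities are below $T^{-2}$. ∎

**Proof of Proposition 3.** Call room $j$ *fresh* in episode $k$ if $N_k(y_j)\le\eta W$. Its previously visited corridors then have total probability at most $\eta$, and the tree acts uniformly in all the others. Hence,

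$$
|Q_k(y_j)-v_j(1/2)|\le\eta\qquad\text{while room }j\text{ is fresh}. \tag{15}
$$

For each $i\le D$, consider the three sets of rooms $\{i\}$, $\{i+1,\dots,D\}$, and $\{D+1\}$. For one such set, list the episodes that are recorded at $x_i$ and enter a room in the set. Membership in the list is known before the room is played. The differences between the rewards and the values $Q_k(y_j)$ of the rooms entered are therefore martingale differences bounded by $1$. Pad a finite list with zeros.

By Azuma's inequality, the sum of the first $r$ differences has absolute value at most

$$
\eta r+4\sqrt{r\log T}, \tag{16}
$$

except with probability $2T^{-8}e^{-\eta^2r/2}$. This bound holds for all lists and all $r$ with probability at least $1-12T^{-3}$. We work on this event and those of Lemmas 1 and 7.

For a list involving the single room $j=i$ or $j=D+1$, the total reward of its $r$ episodes is always at least

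$$
(v_j(1/2)-4\eta)r-4\sqrt{r\log T}. \tag{17}
$$

While the room is fresh, this follows from Eqs. (15) and (16). Afterwards, it follows from Lemma 7(a), since at most $T$ entries are unrecorded at $x_i$. Similarly, Lemma 7(c) allows $v_j(1)$ in place of $v_j(1/2)$ once the room has been entered $P$ times.

Say that an edge with $r$ recorded passes is *above $v$* if $rq\ge vr-8\sqrt{r\log T}$, and *below $v$* if $rq\le vr+8\sqrt{r\log T}$. Suppose that in every episode $k<n$, a fixed edge at $x_i$ is above some $v^{(k)}\le1$, and the other edge $x$ is below $v^{(k)}-\delta$. We claim that

$$
N_n(x)\le R\,\ell(N_n(x_i)). \tag{18}
$$

Indeed, once $m(x_i,0)+m(x_i,1)\ge T^{128/\varepsilon^2}$, the bonus of an edge is at least $8\sqrt{(\log T)/r}$ for $r\ge1$, and at least $1$ for $r=0$. The first edge then has score at least $v^{(k)}$. If $x$ has been recorded, its score is at most $v^{(k)}-\delta$ plus twice its bonus. It can thus be selected only if $m(x)\le4C^2\ell(N_k(x_i))/\delta^2$. Counting the initial and unrecorded visits proves Eq. (18).

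*The case $0\in\Lambda_+$.* While rooms $1,\dots,D$ are fresh, Eqs. (5) and (15)–(17) show that $y_i$ is below $v_i(1/2)+2\eta$ and $y_i'$ is above $v_i(1/2)+2\delta-4\eta$. By Eq. (18), $N_n(y_i)\le R\,\ell(n)$ up to and including the first time one of these rooms is not fresh. That time must therefore exceed $e^T+1$.

For $n\le e^T+1$, Lemma 7(b) and Eq. (7) now bound

$$
\sum_{k<n}(1-\Upsilon(\pi_k))\le\sum_h\bar N_n(h,0)
$$

by a polynomial. The run is fast.

*The case $0\in\Lambda_-$.* Let $n_1$ be the first episode in which room $D+1$ is not fresh. For $k<n_1$, Eqs. (5) and (15) give $Q_k(y_{D+1})\le v_D(1)-2\delta+\eta$. Since $Q_k(y_j)\le v_j(1)$ for every room, we have $\Upsilon(\pi_k)\le\varepsilon$. By Eq. (16), $y_i'$ is also below $v_i(1)-2\delta+2\eta$.

Suppose that $n_1$ is finite, and let $n_2\le n_1$ be the first $n$ with $N_n(y_i')>\eta W$. Before $n_2$, all later rooms are fresh. Hence, $y_i'$ is below $v_i(1/2)-2\delta+2\eta$, while $y_i$ is above $v_i(1/2)-4\eta$. Eq. (18) gives

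$$
N_{n_2}(y_i)\ge e^T-e-\eta W-1\ge P.
$$

From then on, $y_i$ is above $v_i(1)-4\eta$. Thus, Eq. (18) applies to $y_i'$ up to $n_1$.

We obtain Eq. (14) with $t_i=N_{n_1}(x_i)$ and $t_{D+1}=N_{n_1}(y_{D+1})$. It follows that $n_1-1\ge\mathrm{tow}_D(T)$, and the run is slow. ∎

### A.4 Theorem 1 and Proposition 4

**Proof of Theorem 1.** Take the task of Section 3.2. Choose $c$ large enough for Propositions 1–3 and for $S\le T^c$. The total exceptional probability is at most $10Se^{-T}+T^{-2}+12T^{-3}\le1/T$. ∎

**Proof of Proposition 4.** Let $n_*=\min\{M,e^{\beta\eta}\}$. Up to episode $n_*$, the cap is inactive, since every sample-average step size is at most $1\le M/n$. It suffices to analyze the uncapped algorithm that uses softmax selection up to episode $n_*$ and Eq. (1) afterwards.

The proofs of Propositions 1 and 2 use the selection rule only in Lemma 4. There, a score deficit of $\eta$ now gives $w_k(h,0)\le e^{-\beta\eta}$ for $k\le n_*$. These terms sum to at most $1$, which the constant $B_0$ already allows for. The rest of the proofs is unchanged. ∎

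### A.5 Theorem 2

**Proof.** Put $\Delta=T^{-\zeta}$ and $\eta=\Delta/T^2$, and work on the event of Lemma 1. For a sufficiently large polynomial $P$, define

$$
A_{T+1}=1,\qquad A_t=\exp(PA_{t+1}).
$$

Call a node $h$ at depth $t$ *mature* in episode $n$ if $\tau_n(h)\ge A_t$. By Lemma 2(a), a mature node satisfies

$$
\tau_n(h,a)\ge I_n\ge PA_{t+1}/4\qquad(a=0,1). \tag{19}
$$

Transition probabilities to its children are at least $\Delta$, so its children are also mature.

We prove the following by backward induction on depth, for every node with a unique optimal action, which we label $1$:

1. Whenever $h$ is mature, $p_n\ge1-\eta$.
2. The sequence $w_k(h,0)\mathbf 1\{h\text{ is mature in episode }k\}$ is $B_0$-sparse at $h$.

The constant $B_0$ is that of Lemma 4 and does not grow during the induction.

Let $n_0$ be the first $n$ with $\tau_n(h,1)\ge A_{t+1}/\Delta$. By Eq. (19), this occurs no later than the maturity of $h$. From $n_0$ on, all nodes below $(h,1)$ are mature, and

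$$
I_{n_0}\le\tau_{n_0}(h,1)\le2A_{t+1}/\Delta.
$$

Let $\xi_k$ be the probability, conditional on passing through $(h,1)$, that the tree later chooses a suboptimal action at a mature node. By induction, $(d_k(h,1)\xi_k)$ is $SB_0$-sparse at $(h,1)$. Since returns lie in $[0,1]$, the loss relative to optimal play is at most the probability of some suboptimal action. Thus, for $k\ge n_0$,

$$
Q_k(h,1)\ge Q^*(h,1)-T\eta-\xi_k.
$$

For all $k$, we also have $Q_k(h,0)\le Q^*(h,1)-\Delta$.

Lemma 3 with $\sigma=\Delta/2$ and Eq. (19) show that, when $h$ is mature,

$$
z_n\ge(P\Delta/8-8/\Delta)A_{t+1}-2\eta\ge\log(1/\eta).
$$

This proves the first assertion. Eq. (19) also gives $\tau_{n_0}(h,1)\le\eta\tau_n(h,1)$ and $\bar N_n(h,1)\ge P/4$. By Lemma 2(c),

$$
\bar Q_n(h,1)\ge Q^*(h,1)-(T+2)\eta\ge\bar Q_n(h,0)+12\eta.
$$

Every episode in which $h$ is mature is therefore informed, and Lemma 4 proves the second assertion.

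Once $\tau_n\ge A_0/\Delta$, all nodes are mature. The two assertions and Lemma 2(b) give

$$
\Upsilon^*-\bar\Upsilon_n\le(T+1)\eta+\frac{2A_0/\Delta+S\ell(\tau_n)}{\tau_n}.
$$

For sufficiently large $P$, this is at most $\varepsilon$ whenever $\tau_n\ge2PA_0$.

Finally, let $u_t=2PA_t$. Then $u_{T+1}=2P\le e^T$, and $u_t=2Pe^{u_{t+1}/2}\le e^{u_{t+1}}$. Hence, $2PA_0\le\mathrm{tow}_{T+2}(T)$. ∎
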